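# Storage-Rate Trade-off in One-Time-Padded A-XPIR Without Linearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trade-off between the storage $\alpha$ and the download $\beta$, per server and per message symbol, in asymmetric $X$-secure private information retrieval (A-XPIR) with two messages. As in the work of Nomeir and Ulukus, the servers are paired into groups, and each group holds its content under an independent one-time pad. We allow the content, the answers and the decoder to be nonlinear. For four servers and two disjoint communication links, we prove that every such scheme satisfies $j(j-1)\alpha+(j^2+j+2)\beta\ge 2j^2+1$ for all integers $j\ge1$. Together with a linear construction, this determines the optimal download to within $1/60$ at every storage level, and shows that the region is not a polygon. For $g$ groups, we prove that the least storage at which such schemes reach capacity is exactly $1+1/g$. Finally, if the pad structure is dropped, the region for two disjoint links of equal size equals that of PIR without security. For four servers, this region is strictly larger.

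## I. Introduction

The private information retrieval (PIR) problem goes back to [1]. A user downloads one of $K$ messages from $N$ servers, and no single server may learn which one. In [2], the capacity was found for replicated storage. In [3], the storage was also required to be secure against any $X$ communicating servers. In [4], security was required only against a given family of communicating sets, which is the A-XPIR problem. The scheme of [4] splits the servers into groups and protects each group with a one-time pad.

When storage is limited, linearity matters, already for PIR with two servers, two messages and no security. In [5], it was shown that linear single-round schemes need $\alpha\ge3/2$ at the capacity point $\beta=3/4$. In [6], this was extended to $\alpha+6\beta\ge6$ for linear schemes, and a nonlinear scheme was found that reaches capacity with $\alpha\approx1.4387$. In [7], the bounds $\alpha+\beta\ge2$ and $3\alpha+8\beta\ge10$ were proved without linearity. Further codes and bounds appear in [8].

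The closest work is that of Nomeir and Ulukus [9], who posed the storage question for A-XPIR. For $N=4$, $K=2$, links $\{1,2\}$ and $\{3,4\}$, and linear codes under the pads of [4], their main theorem states
$$\beta\ge\tfrac34,\qquad \alpha+2\beta\ge2,\qquad \alpha+6\beta\ge3. \tag{1}$$

In this paper, we keep the pads and remove linearity. We replace (1) by an infinite family of inequalities. The family implies every converse inequality quoted above, including those known only for linear codes. The key observation is that a pad turns any answer into an observation of the content through additive noise. Such noises can be summed along a long chain of queries. We also find the exact storage needed at capacity by padded schemes with two messages and any number of groups, and we show that the pad assumption cannot be removed. The exact four-server boundary for $1<\alpha<3/2$ remains open.

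Section II sets up the model. Section III states and proves the results for padded schemes. Section IV works out an example and then treats schemes without the pad structure.

## II. Problem Formulation

There are $N=2g$ servers, $g\ge2$, and $K$ independent messages $W=(W_1,\dots,W_K)$, each uniform on $\mathbb F_q^L$. We take $K=2$ except in Theorem 4. All alphabets are finite, and all logarithms have base $q^L$, so that $H(W_k)=1$.

Server $n$ stores $S_n\in\mathcal S_n$, a randomized function of $W$. We write $\bar S_i=S_{g+i}$ for $i\in[g]$. The communication links are $\{1,\dots,g\}$ and $\{g+1,\dots,2g\}$, and security means
$$I(W;S_{[g]})=I(W;\bar S_{[g]})=0. \tag{2}$$

To retrieve $W_k$, the user draws a query tuple $Q_{[N]}$ from a law $P^{[k]}$, independently of $(W,S_{[N]})$. Privacy means that the marginal law of each $Q_n$ does not depend on $k$. Server $n$ returns $A_n=\phi_n(Q_n,S_n)$, which lies in an alphabet $\mathcal A_n(Q_n)$. We write $\bar A_i=A_{g+i}$. Decoding has zero error, i.e., under $P^{[k]}$,
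$$H(W_k\mid A_{[N]},Q_{[N]})=0. \tag{3}$$

The costs are
$$\alpha=\frac1N\sum_{n}\log|\mathcal S_n|,\qquad \beta=\frac1N\sum_n\mathbb E\log|\mathcal A_n(Q_n)|,$$
and the rate is $1/(N\beta)$. The region $\mathcal R$ is the closure of the set of pairs that are coordinatewise at least the costs of some scheme.

A scheme is *padded* if there are finite abelian groups $G_1,\dots,G_g$ and contents $X_i=f_i(W)\in G_i$ such that $\mathcal S_i=\mathcal S_{g+i}=G_i$ and
$$S_i+\bar S_i=X_i,\qquad i\in[g], \tag{4}$$
where $S_{[g]}$ is uniform on $G_1\times\dots\times G_g$ and independent of $W$. Servers $i$ and $g+i$ form group $i$. By (4), $\bar S_{[g]}$ is also uniform and independent of $W$. Thus (2) holds, and the two links play symmetric roles.

The maps $f_i$, the maps $\phi_n$ and the decoder are arbitrary. The two servers of a group may receive different queries. Let $\mathcal R_{\rm pad}$ be the region of padded schemes, and let
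$$\beta^*(\alpha)=\min\{\beta:(\alpha,\beta)\in\mathcal R_{\rm pad}\}.$$
Both regions are convex, since schemes can be run side by side on disjoint message blocks.

**Remark 1.** For $g=2$, (4) is the storage structure assumed in [9], with groups $\{1,3\}$ and $\{2,4\}$. In [9], the codes are in addition taken to be linear.

**Remark 2.** The definition of $\alpha$ in [9] divides the storage by $KL$, whereas the proof there divides it by $L$, as we do. Under either reading, the last two inequalities of (1) follow from $\beta\ge3/4$ and the counting bound, which is $\alpha\ge1$ in our units.

**Remark 3.** Below, every entropy is conditioned on all the queries that have been drawn. An entropy that involves certain answers then depends on the queries only through the joint law of the queries for those answers.

## III. Main Results

**Theorem 1.** *Let $N=4$ and $K=2$. Every $(\alpha,\beta)\in\mathcal R_{\rm pad}$ satisfies $\alpha\ge1$ and*
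$$j(j-1)\,\alpha+(j^2+j+2)\,\beta\ \ge\ 2j^2+1,\qquad j=1,2,\dots \tag{5}$$

**Remark 4.** The first three members of (5) are
$$\beta\ge\tfrac34,\qquad \alpha+4\beta\ge\tfrac92,\qquad 6\alpha+14\beta\ge19.$$
The first two imply $\alpha+6\beta\ge6$, which was proved in [6] for linear codes. The second and $\alpha\ge1$ imply $3\alpha+8\beta\ge10$. Letting $j\to\infty$ gives $\alpha+\beta\ge2$. In particular, the region (1) is not achievable.

**Proof.** The pair $(X_1,X_2)$ determines $W$, so $\alpha\ge1$. Let $\beta'$ be the average download from servers 1 and 2. We prove (5) with $\beta'$ in place of $\beta$. The same proof applies to servers 3 and 4, whose average storage is also $\alpha$, and averaging the two bounds gives (5).

*Step 1: A chain of queries.* Fix $j\ge1$. Let $\kappa(t)=1$ for even $t$ and $\kappa(t)=2$ for odd $t$. We build a Markov chain $V_{-1},V_0,\dots,V_{2j+3}$, where $V_t$ is a query for server $\kappa(t)$. Short chains of this kind were used in [5], [7].

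Draw $V_{-1}$ from the query law of server 2. Given $V_t$, draw $V_{t+1}$ from the conditional law of the other server's query under $P^{[\kappa(t)]}$. By privacy and induction, $V_t$ and $V_{t+1}$ are distributed as the queries to servers 1 and 2, in the appropriate order, when $W_{\kappa(t)}$ is retrieved. The law of any stretch of the chain is unchanged by a shift of 2.

Let $U_t$ be uniform on $G_{\kappa(t)}$, independently for each $t$ and independently of $W$ and the chain. Put $Z_t=\phi_{\kappa(t)}(V_t,U_t)$, and let $C$ consist of all the $V_t$ and $Z_t$. Given $C$, the variables $W,U_{-1},U_0,\dots$ are still independent, and $W$ is still uniform.

For a set $I$ of indices, with even part $I^{\rm e}$ and odd part $I^{\rm o}$, define
$$Y_I=\Big(X_1-\sum_{t\in I^{\rm e}}U_t,\ \ X_2-\sum_{t\in I^{\rm o}}U_t\Big)\in G_1\times G_2$$
and
$$\nu(I)=H(Y_I|W,C),\quad e(I)=H(W|Y_I,C),\quad e_k(I)=H(W|W_k,Y_I,C).$$
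These quantities are unchanged when $I$ is shifted by 2. The chain rule gives
$$H(Y_I|C)=2+\nu(I)-e(I),\qquad H(Y_I|W_k,C)=1+\nu(I)-e_k(I). \tag{6}$$

*Step 2: Five properties.*

(a) $\nu(I)=\nu(I^{\rm e})+\nu(I^{\rm o})$, because the two noise sums are independent given $C$.

(b) The functions $e_k$ and $\nu-e$ are nondecreasing in $I$. Indeed, a new index adds independent noise to $Y_I$. This cannot lower the uncertainty about $W$, and it cannot lower $H(Y_I|C)$.

(c) The function $\nu-e_k$ is submodular. By (6), this is the submodularity of the entropy of sums [10], [11]: for independent $D,D',D''$ in an abelian group,
$$\begin{aligned}H(D+D'+D'')-H(D+D')&=I(D'';D+D'+D'')\\&\le I(D'';D+D'')=H(D+D'')-H(D).\end{aligned}$$

(d) $e_1(I)+e_2(I)\le e(I)$, because $e_1(I)=H(W_2|W_1,Y_I,C)$ and $e_2(I)\le H(W_1|Y_I,C)$.

(e) For $0\le t\le 2j+2$, we have $e_{\kappa(t)}(\{t,t+1\})=e(\{t,t+1\})$ and $e_1(\{t\})=e_2(\{t\})=0$.

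To prove (e), note that by (4), the variables $U_t$, $U_{t+1}$ and $Y_{\{t,t+1\}}$ have the same joint law with $W$ as the four stored variables. Under this identification, $Z_t$ and $Z_{t+1}$ are the answers of servers 1 and 2, and $Y_{\{t,t+1\}}$ is the entire storage of servers 3 and 4. Hence (3) gives
$$H(W_{\kappa(t)}\mid Y_{\{t,t+1\}},C)=0,\qquad -1\le t\le 2j+2.$$
This proves the first claim. Both $Y_{\{t-1,t\}}$ and $Y_{\{t,t+1\}}$ are noisy versions of $Y_{\{t\}}$. Therefore $(Y_{\{t\}},C)$ determines both messages, which proves the second claim.

*Step 3: Averages over windows.* For $m\ge1$, let $I_{t,m}=\{t,\dots,t+2m-1\}$ and
$$E_m=\frac12\sum_{t=0}^1e_{\kappa(t)}(I_{t,m}),\qquad \nu_m=\frac12\sum_{t=0}^1\nu(I_{t,m}).$$
Put $u=\frac12\big(\nu(\{0\})+\nu(\{1\})\big)$ and $\delta=u-E_1$. By (a) and (e),
$$\frac12\sum_{t=0}^1(\nu-e)(\{t,t+1\})=2u-E_1=u+\delta. \tag{7}$$
Since $H(Y_I|C)\le\log|G_1\times G_2|=2\alpha$, (6) and (7) give $u+\delta\le2\alpha-2$. Also, $\nu(\{t\})=\log|G_{\kappa(t)}|-H(Z_t|V_t)$. Consequently,
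$$u\ge\alpha-\beta',\qquad \delta\le\alpha+\beta'-2. \tag{8}$$

*Step 4: An upper bound on $\nu_m$.* Let $I=I_{t,m}$, $k=\kappa(t)$ and $F=\nu-e_k$. The window $I$ consists of $m$ disjoint pairs, each an even shift of $\{t,t+1\}$.

Start from $I^{\rm e}$ and add the odd indices one at a time. When an odd index is added, the even index of its pair is already present. By (c), the increase of $F$ is at most $F$ of the pair minus $F$ of its even index. By (a) and (e), this difference is $\nu(\{1\})-e_k(\{t,t+1\})$. Since $F(I^{\rm e})\le\nu(I^{\rm e})$,
$$\nu(I)-e_k(I)\le\nu(I^{\rm e})+m\big(\nu(\{1\})-e_k(\{t,t+1\})\big).$$
Exchanging the parities gives
$$\nu(I)-e_k(I)\le\nu(I^{\rm o})+m\big(\nu(\{0\})-e_k(\{t,t+1\})\big).$$
Add these two inequalities, use (a), and average over $t\in\{0,1\}$, to obtain
$$\nu_m\le2E_m+2m\delta. \tag{9}$$

*Step 5: Growth of $E_m$.* Let $1\le m\le j$, $I=I_{t,m+1}$ and $k=\kappa(t)$. Write $t'=t+2m+1$ for the last index of $I$, and let $J=I\setminus\{t,t'\}=I_{t+1,m}$. The indices $t$ and $t'$ have different parities, so (a) gives
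$$\nu(I)+\nu(J)=\nu(J\cup\{t\})+\nu(J\cup\{t'\}).$$
Together with (c), this yields
$$\begin{aligned}e_k(I)&\ge e_k(J\cup\{t\})+e_k(J\cup\{t'\})-e_k(J)\\&\ge 2e_k(I_{t,m})-e_k(J).\end{aligned}$$
The second line uses (b), since $J\cup\{t\}\supset I_{t,m}$ and $J\cup\{t'\}\supset I_{t+2,m}$. By (d) and then (b),
$$\begin{aligned}e_k(J)&\le e(J)-e_{\kappa(t+1)}(J)\\&\le\nu(J)-(\nu-e)(\{t+1,t+2\})-e_{\kappa(t+1)}(J).\end{aligned}$$
Combine the last two displays, average over $t\in\{0,1\}$, and use (7) and then (9):
$$E_{m+1}\ \ge\ 3E_m-\nu_m+u+\delta\ \ge\ E_m+u-(2m-1)\delta. \tag{10}$$

*Step 6: Summation.* We have $E_1=u-\delta$. Also $E_{j+1}\le1$, because $e_k\le H(W|W_k)=1$. Summing (10) over $m=1,\dots,j$ and using (8),
$$1\ge(j+1)u-(j^2+1)\delta\ge(j+1)(\alpha-\beta')-(j^2+1)(\alpha+\beta'-2).$$
This rearranges to (5) with $\beta'$ in place of $\beta$. ∎

An elementary linear construction shows that Theorem 1 is close to tight. For $L=1$, it is the two-message case of [8, Construction A], placed under pads.

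**Theorem 2.** *Let $N=4$ and $K=2$. For every $L\ge1$,*
$$\Big(1+\frac1{2L},\ 1-\frac1{2L+2}\Big)\in\mathcal R_{\rm pad}. \tag{11}$$

**Proof.** We send the same query to both servers of a group, and both apply the same linear map. By (4), the sum of their answers is that map applied to $X_i$. It therefore suffices to describe the contents and the maps.

Let $W_1=(a_1,\dots,a_L)$ and $W_2=(b_1,\dots,b_L)$. With indices modulo $2L+2$, set
$$w_0=w_{2L+1}=0,\qquad w_{2i-1}=a_i,\quad w_{2i}=b_i\ \ (i\in[L]),\qquad c_t=w_t+w_{t+1}.$$
The contents are $X_1=(c_0,c_2,\dots,c_{2L})$ and $X_2=(c_1,c_3,\dots,c_{2L-1})$. The symbol $c_{2L+1}=0$ is not stored.

To retrieve $W_1$, the user draws a uniform even $t$. To retrieve $W_2$, it draws a uniform odd $t$. It sends the even one of $t-1,t$ to group 1 and the odd one to group 2. Each group returns all its symbols except the one with the index it received. In both cases, each group sees a uniform index of its own parity, so the scheme is private.

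The user learns every $c_s$ with $s\notin\{t-1,t\}$. These sums connect all the $w_s$, $s\ne t$, along a path. The path contains $w_0$ or $w_{2L+1}$, which is known. Hence the user recovers every $w_s$ with $s\ne t$, including the whole desired message.

Each link stores $2L+1$ symbols, and each symbol is omitted with probability $1/(L+1)$. This gives (11). ∎

**Corollary 1.** *Let $N=4$ and $K=2$. For padded schemes:*

1. *$\beta^*(\alpha)=3/4$ if and only if $\alpha\ge3/2$.*
2. *For $0\le r\le1/2$,*
$$1-r+r^2\ \le\ \beta^*(1+r)\ \le\ 1-r+2r^2. \tag{12}$$
*In particular, finitely many linear inequalities cannot describe $\mathcal R_{\rm pad}$.*
3. *For every $\alpha\ge1$, the lower bound (5) on $\beta$ is within $1/60$ of the download achieved by space-sharing among the points (11).*

**Proof.** Part 1 follows from (5) with $j=1,2$ and (11) with $L=1$.

Write $\alpha=1+r$ and $\beta=1-r+\varepsilon$. Then (5) reads
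$$\varepsilon\ge\varepsilon_j(r):=\frac{2(j+1)r-1}{j^2+j+2}.$$
Space-sharing between consecutive points of (11) achieves the convex function
$$\bar\varepsilon(r)=\frac{4Lr-1}{2L(L+1)},\qquad \frac1{2L}\le r\le\frac1{2L-2},\quad L\ge2.$$
Since $4Lr-1\le4L^2r^2$, we have $\bar\varepsilon(r)\le2r^2$.

For the lower bound with $0<r\le1/2$, choose $j=\lceil1/r\rceil-1$. Then $0\le(j+1)r-1<r$, and
$$(j^2+j+2)\big(\varepsilon_j(r)-r^2\big)=(j-1)r^2-\big((j+1)r-1\big)^2.$$
This is nonnegative if $j\ge2$. If $j=1$, then $r=1/2$ and it is zero. The case $r=0$ follows by letting $j,L\to\infty$. This proves (12). By (12), $\beta^*$ is not affine on any interval starting at $\alpha=1$, which completes part 2.

For part 3, the gap is zero for $r\ge1/2$, and it is at most $r^2\le1/64$ for $r\le1/8$. On $[\frac18,\frac29]$, $[\frac29,\frac3{10}]$ and $[\frac3{10},\frac12]$, take $j=4$, $3$ and $2$, respectively. The difference $\bar\varepsilon-\varepsilon_j$ is convex, so it is largest at an endpoint. At $r=\frac18,\frac29,\frac3{10},\frac12$, it equals $\frac3{220},\frac1{72},\frac1{60},0$. ∎

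Table I compares the bounds. The bounds of [6], [7] were stated for PIR without security.

**Table I.** Bounds on the download $\beta$.

| $\alpha$ | $1$ | $7/6$ | $5/4$ | $4/3$ | $3/2$ |
|---|---|---|---|---|---|
| Lower bound of [9] | 0.750 | 0.750 | 0.750 | 0.750 | 0.750 |
| Lower bound of [7] | 1 | 0.833 | 0.781 | 0.750 | 0.750 |
| Lower bound of [6], [7], linear codes only | 1 | 0.833 | 0.792 | 0.778 | 0.750 |
| **Theorem 1, all padded schemes** | **1** | **0.865** | **0.821** | **0.792** | **0.750** |
| Achievable by Theorem 2 | 1 | 0.875 | 0.833 | 0.806 | 0.750 |

We next determine the capacity corner for any number of groups.

**Theorem 3.** *Let $N=2g$, $g\ge2$, $K=2$ and $\beta_0=(g+1)/g^2$. Every $(\alpha,\beta)\in\mathcal R_{\rm pad}$ satisfies*
$$\beta\ge\beta_0,\qquad \alpha+6g^2(\beta-\beta_0)\ge1+\frac1g. \tag{13}$$
*Moreover, $(1+1/g,\beta_0)\in\mathcal R_{\rm pad}$. Thus, the least storage of padded schemes at capacity is exactly $1+1/g$.*

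**Remark 5.** The linear converse for two servers in [5] rests on Ingleton's inequality, which follows when two variables have an extractable common part [13]. In the proof below, this role is played by answers from one server of a group, taken together with an answer of its partner to a different query.

**Proof.** *Achievability.* We adapt the cyclic-shift code of Sun and Tian [12], placing both uncoded messages in one group. Let $L=g$, and index the message symbols $a_s,b_s$ by $s\in\mathbb Z_g$. Set
$$X_1=(a_s,b_s)_{s\in\mathbb Z_g},\qquad X_{i+1}=(a_s+b_{s+i})_{s\in\mathbb Z_g},\quad i\in[g-1].$$
On query $s$, a group returns the entry with index $s$, in the manner of Theorem 2.

The user draws a uniform $s$. For $W_2$, it sends $s$ to every group, and obtains $a_s$, $b_s$ and all $a_s+b_{s+i}$. For $W_1$, it sends $s$ to group 1 and $s-i$ to group $i+1$, and obtains $a_s$, $b_s$ and all $a_{s-i}+b_s$. In each case it can decode, and every query is uniform. Each link stores $g(g+1)$ symbols and returns $g+1$ symbols, which gives $(1+1/g,\beta_0)$.

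*Converse.* We first symmetrize, as in [5]. Run on separate message blocks all the versions of the scheme obtained by permuting the groups, exchanging the links and exchanging the messages. The result is padded, has the same costs, and has entropies that are invariant under these relabelings. In particular, $H(S_n)=\alpha$ and $H(A_n)\le\beta$ for all $n$. Put
$$\Delta=g(\beta-\beta_0)=g\beta-1-\frac1g.$$

*Step 1: Interference.* Let
$$p=H(A_i|W_k,\bar S_{[g]})=H(A_i|W_k,\bar S_i).$$
By symmetry and privacy, $p$ does not depend on $i$, on $k$, or on the desired message.

When $W_2$ is retrieved, it is determined by $(A_{[g]},\bar S_{[g]})$, and it is independent of $(W_1,\bar S_{[g]})$. Hence
$$1\le H(A_{[g]}|W_1,\bar S_{[g]})\le gp. \tag{14}$$
When $W_1$ is retrieved, let $d=H(A_m|A_1,W_1,\bar S_{[g]})$, which is the same for all $2\le m\le g$. Then
$$g\beta\ge H(A_{[g]}|\bar S_{[g]})=1+H(A_{[g]}|W_1,\bar S_{[g]})\ge1+p+d.$$
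Therefore,
$$p\ge\frac1g,\qquad p+d\le\frac1g+\Delta. \tag{15}$$
In particular, $\Delta\ge0$, which is the first inequality in (13).

*Step 2: The two answers of a group nearly match.* Write $S=S_1$ and $\bar S=\bar S_1$. Let $Z=A_1$ and $\bar Z=\bar A_1$ be the answers of group 1 when $W_1$ is retrieved, and let $\gamma=I(Z,\bar Z;W)$.

The observations $O_1=(Z,\bar Z)$ and $O_i=(A_i,\bar S_i)$, $2\le i\le g$, are independent given $W$. Together they determine $W_1$. For $i\ge2$, we have $I(O_i;W)=I(A_i;W|\bar S_i)\le\beta$. Thus,
$$\gamma+(g-1)\beta\ge I(O_{[g]};W)\ge1+I(O_2;W|W_1)=1+p,$$
and so $\gamma\ge\beta-\Delta$.

Each of $S$ and $\bar S$ is independent of $W$. Hence $\gamma=I(\bar Z;W|Z)\le\beta-H(\bar Z|Z,W)$, and the same holds with $Z$ and $\bar Z$ exchanged. Also, $\gamma\le I(\bar Z;W|S)\le\beta-I(S;\bar Z)$. It follows that
$$H(\bar Z|Z,W)\le\Delta,\qquad H(Z|\bar Z,W)\le\Delta,\qquad I(S;\bar Z)\le\Delta. \tag{16}$$

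The same independence shows that, for any function $D$ of $S$,
$$I(D;\bar Z|W_2)=I(D;\bar Z)+I(D,\bar Z;W_2). \tag{17}$$
Take $D=Z$, and use $I(Z,\bar Z;W|W_2)\le I(Z,\bar S;W|W_2)=p$, to obtain
$$I(Z;\bar Z|W_2)\ge I(Z,\bar Z;W_2)\ge\gamma-p\ge\beta-p-\Delta. \tag{18}$$

*Step 3: The contribution of one answer.* Let $D$ be any function of $S$, which may depend on further queries. The messages are independent of each other and jointly independent of $\bar Z$. Therefore,
$$\begin{aligned}I(D,\bar Z;W_2)&\le I(D;W_2|W_1,\bar Z)\\&\le I(D;Z|W_1,\bar Z)+I(D;W_2|W_1,Z,\bar Z)\\&\le I(D;Z|W_1,\bar S)+I(\bar S;Z|W_1,\bar Z)+I(D;W_2|W_1,Z,\bar Z).\end{aligned}$$
By (16), each of the last two terms is at most $\Delta$:
$$I(\bar S;Z|W_1,\bar Z)\le I(\bar S;Z,W|\bar Z)=I(\bar S;Z|\bar Z,W)\le\Delta,$$
$$I(D;W_2|W_1,Z,\bar Z)\le I(S;\bar Z,W|Z)=I(S;\bar Z|Z,W)\le\Delta.$$
With (16) and (17), this gives $I(D;\bar Z|W_2)\le I(D;Z|W_1,\bar S)+3\Delta$. Now (18) yields
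$$\begin{aligned}I(Z;\bar S|W_2,D)&\ge I(Z;\bar Z|W_2,D)\\&\ge I(Z;\bar Z|W_2)-I(D;\bar Z|W_2)\\&\ge\beta-p-4\Delta-I(D;Z|W_1,\bar S).\end{aligned} \tag{19}$$

*Step 4: Combining $g$ answers of server 1.* Draw a query tuple for $W_2$, and let $B_1,\dots,B_g$ be the answers of the first link. For each $m\in[g]$, draw a tuple from $P^{[1]}$, conditioned on having the same query at server $m$. By privacy, each new tuple has law $P^{[1]}$. Let $Z_m$ be the answer of server 1 to the $m$th new tuple.

We have $Z_1=B_1$, and $H(B_m|Z_m,W_1,\bar S_{[g]})=d$ for $m\ge2$. Hence (14) gives
$$h:=H(Z_{[g]}|W_1,\bar S)\ge1-(g-1)d.$$
By (15), it follows that $gp-h\le g(p+d)-1\le g\Delta$.

Apply (19) with $Z=Z_m$ and $D=Z_{[m-1]}$, and sum over $m$. Since
$$\sum_{m=1}^g I(Z_{[m-1]};Z_m|W_1,\bar S)=gp-h,$$
we obtain
$$I(S;\bar S|W_2)\ge I(Z_{[g]};\bar S|W_2)\ge g(\beta-p-4\Delta)-(gp-h).$$
By symmetry, $H(S|W_2,\bar S)=H(S|W_1,\bar S)\ge h$. Consequently,
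$$\begin{aligned}\alpha=H(S|W_2)&=I(S;\bar S|W_2)+H(S|W_2,\bar S)\\&\ge g\beta-4g\Delta-2(gp-h)\\&\ge1+\frac1g-6g\Delta,\end{aligned}$$
which is the second inequality in (13). ∎

## IV. Illustrative Example

Take $N=4$, $K=2$, and the scheme of Theorem 2 with $L=2$. The contents are
$$X_1=(a_1,\ b_1+a_2,\ b_2),\qquad X_2=(a_1+b_1,\ a_2+b_2).$$
Servers 1 and 3 hold the shares of $X_1$, and servers 2 and 4 hold the shares of $X_2$. The user picks a row of Table II uniformly.

**Table II.** Symbols obtained after adding the two answers of each group.

| Group 1 | Group 2, if $W_1$ is wanted | Group 2, if $W_2$ is wanted |
|---|---|---|
| $b_1+a_2,\ b_2$ | $a_1+b_1,\ a_2+b_2$ | $a_2+b_2$ |
| $a_1,\ b_2$ | $a_2+b_2$ | $a_1+b_1$ |
| $a_1,\ b_1+a_2$ | $a_1+b_1$ | $a_1+b_1,\ a_2+b_2$ |

The last two columns contain the same three requests, so the scheme is private. Each link stores 5 symbols and returns $10/3$ symbols on average, so $(\alpha,\beta)=(5/4,5/6)$. By (5) with $j=3$, no padded scheme with this storage has $\beta$ below $23/28=5/6-1/84$.

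This scheme first encodes the messages and then splits the result into shares. With only two links, the order can be reversed, and nonlinear codes then keep their advantage. Running a PIR protocol on each additive share of a database is an idea from [14]. Let $\mathcal R_{\rm PIR}(g,K)$ be the region for $g$ servers with deterministic storage and no security, defined otherwise as in Section II.

**Theorem 4.** *For $N=2g$ servers in two disjoint links of size $g$, and any $K$, the region of all schemes is $\mathcal R=\mathcal R_{\rm PIR}(g,K)$.*

**Proof.** Take a PIR scheme for $g$ servers. Let $M=(M_1,\dots,M_K)$ be uniform on $(\mathbb F_q^L)^K$ and independent of $W$. Store the encoding of $M$ on the first link, and the encoding of $W-M$ on the second. Then (2) holds. The user privately retrieves $M_k$ and $W_k-M_k$, and adds them. The costs per server are unchanged.

Conversely, take any A-XPIR scheme, and fix a value $\bar s$ of $\bar S_{[g]}$ with positive probability. By (2), every value $w$ of $W$ has positive probability given $\bar s$. For each $w$, choose a value $s(w)$ of $S_{[g]}$ such that $(w,s(w),\bar s)$ has positive probability.

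Store $s(W)$ on $g$ servers. The user draws the original query tuple, sends its first $g$ entries, and computes the other answers from $\bar s$. This is a private, zero-error PIR scheme with the costs of the first link. The same argument applies to the second link. Convexity of $\mathcal R_{\rm PIR}(g,K)$ completes the proof. ∎

**Corollary 2.** *For $N=4$ and $K=2$, $\mathcal R_{\rm pad}$ is a proper subset of $\mathcal R$. At capacity, the least storage is exactly $3/2$ for padded schemes, and lies in $[\frac43,\ \frac14+\frac34\log_23]$ for unrestricted schemes.*

**Proof.** By [6, Section 3 and Theorem 1], the zero-error region $\mathcal R_{\rm PIR}(2,2)$ contains $(\frac14+\frac34\log_23,\frac34)\approx(1.4387,0.75)$. That result is for binary messages, but rounding the size of the message set down to a power of $q$ has a vanishing cost. By [7, Theorem 3], every point of $\mathcal R_{\rm PIR}(2,2)$ satisfies $3\alpha+8\beta\ge10$. The claims now follow from Theorem 4 and Corollary 1. ∎

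## V. Conclusion

We bounded the storage-rate region of padded A-XPIR with two messages, with no linearity assumption. For four servers, the bounds meet at both ends of the trade-off and differ by at most $1/60$ in between. For $2g$ servers, the least storage at capacity is exactly $1+1/g$, so nonlinear codes give no gain there under pads. Without the pad structure, the problem with two disjoint links of equal size is equivalent to ordinary PIR, where nonlinear codes do help for two servers and two messages. Closing the factor of two in the quadratic term of (12), and determining the unrestricted region, remain open.
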